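# Generalized Shrinkage Estimators from Arbitrary Unimodal Priors under Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Zhang and Wells (2008) found the weights for which a spike-and-slab posterior median is a generalized shrinkage and thresholding estimator. Their theorem needs symmetric log-concave noise and two slabs that are mirror images. We remove both symmetries. Let the prior be any distribution unimodal about zero. Let the loss be convex, of polynomial growth, with a slope whose absolute value is log-concave on each half-line. Let the noise density be positive, log-concave and centered for that loss. We prove that the Bayes rule has exactly one fixed point and shrinks every observation toward it. This point is zero exactly when the weights satisfy two explicit linear inequalities. A version holds for families with monotone likelihood ratio, and converse results show that the assumptions on the noise, the loss and the shape of the prior cannot be dropped. Under a sharp tail condition on the slabs, we also prove bounded shrinkage uniformly in the weights. These results answer the question of Zhang, Zhang and Wells on Laplace slabs with unequal rates, and prove their conjecture on the posterior mean.

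**Keywords:** Asymmetric prior, Bayes estimator, log-concavity, monotone likelihood ratio, shrinkage, thresholding, unimodality.

## 1 Introduction

Many high dimensional problems reduce to estimating a sparse vector $(\mu_1,\dots,\mu_p)$ from observations with

$$y_i-\mu_i\overset{iid}{\sim}\varphi(\cdot). \tag{1.1}$$

A standard approach gives each coordinate a prior made of an atom at zero and a density, called the slab, and applies the Bayes rule coordinatewise. Frequentist analysis of such a rule rests on a few structural properties. The rule should be monotone, lie between zero and the observation, vanish on an interval, and move large observations by a bounded amount.

Johnstone and Silverman (2004) established these properties for the posterior median when the prior and the noise are symmetric. Zhang, Zhang and Wells (2008, 2010; ZZW hereafter, with numbering from the 2008 report) gave different weights to the two halves of one symmetric unimodal slab. For symmetric log-concave noise, their Theorem 2.1 identifies the weights for which the median remains a shrinkage rule. Such a prior lets positive and negative effects differ in frequency, but not in size. ZZW left open the case of two Laplace slabs with different rates, and conjectured bounded shrinkage for the posterior mean. Zhang and Bhattacharya (2017, Proposition 2.1) later studied normal noise with a symmetric slab shifted to a location $b$. They found a condition for thresholding and the weaker bound $|\hat\mu(y)|\le\max(|y|,|b|)$.

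Symmetry also underlies the classical results that place the posterior mean between the prior center and the observation (Andrews et al., 1972; Chambers and Healy, 2012), and the main comparison of noise levels in Vaeth (2025). One asymmetric case follows at once from known facts. With normal noise, the posterior mean minus the observation is the score of the marginal density, and this density is unimodal whenever the prior is (Ibragimov, 1956). That identity is special to normal noise and squared error.

Here we show that no symmetry is needed. Our main theorem covers every prior unimodal about zero and every positive, centered, log-concave noise density. It applies to posterior medians, means, quantiles, expectiles and all $\ell_q$ Bayes rules with $q\ge1$. It also describes the rule when the weights violate the constraint of ZZW: the rule still shrinks, toward a unique nonzero point. We then determine exactly the pairs of loss and positive continuous noise density for which the criterion on the weights is valid.

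## 2 Generalized Shrinkage and Thresholding without Symmetry

### 2.1 Definitions

We consider one coordinate and drop its index. Throughout, "between" includes the endpoints.

**Definition 2.1.** A function $\delta$ *shrinks toward* $c\in\mathbb R$ if it is nondecreasing and $\delta(y)$ lies between $c$ and $y$ for every $y$. It is a *generalized shrinkage estimator* if it shrinks toward zero.

**Definition 2.2.** A generalized shrinkage estimator is a *generalized thresholding estimator* if its zero set is $\{y:\tau_-\le y\le\tau_+\}$ for some $-\infty\le\tau_-\le0\le\tau_+\le\infty$.

These notions are due to ZZW, who also ask that a rule with $\tau_-=-\tau_+$ be odd. That clause concerns symmetric specifications and is omitted here. The rules below are odd whenever the loss, noise and prior are all symmetric.

A *loss* is a convex function $L$ of at most polynomial growth with $L(0)=0<L(x)$ for $x\ne0$. Write $\psi$ and $\psi^-$ for its right and left derivatives, and put $k_+=\psi(0)$ and $k_-=-\psi^-(0)$.

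**Definition 2.3.** The loss is *regular* if $\log|\psi|$ is concave on $(-\infty,0)$ and on $(0,\infty)$. The density $\varphi$ is *centered* if $\int\psi\varphi=0$.

Regular losses include $|x|^q$ for $q\ge1$, the quantile and expectile losses, and Huber's loss. Centering means median zero under absolute error and mean zero under squared error. Every positive log-concave density has exactly one centered translate.

### 2.2 A Bayesian Approach

Let $\gamma_+$ be any nonincreasing density on $(0,\infty)$ and $\gamma_-$ any nondecreasing density on $(-\infty,0)$. They may be unbounded, discontinuous or compactly supported. With nonnegative weights $w_-$, $w_+$ and $w_0=1-w_--w_+$, take the prior

$$\pi=w_0\delta_0+w_-\gamma_-+w_+\gamma_+ . \tag{2.1}$$

These are exactly the distributions unimodal about zero. The Bayes rule is

$$\hat\mu(y)=\arg\min_d\int L(d-u)\varphi(y-u)\,\pi(du), \tag{2.2}$$

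and Lemma 4.1 shows that the minimizer is unique. Put

$$m_\pm=\int|\psi(-u)|\,\varphi(-u)\,\gamma_\pm(u)\,du, \tag{2.3}$$

and define the set of weights

$$\mathcal S=\big\{(w_-,w_+):\ -k_-w_0\varphi(0)\le w_+m_+-w_-m_-\le k_+w_0\varphi(0)\big\}. \tag{2.4}$$

**Theorem 2.1.** *Let $L$ be regular, and let $\varphi$ be positive, log-concave and centered. For every prior (2.1):*

*(i) $\hat\mu$ is continuous, has exactly one fixed point $c$, and shrinks toward $c$;*

*(ii) $\hat\mu$ is a generalized shrinkage estimator if and only if $(w_-,w_+)\in\mathcal S$, and it is then a generalized thresholding estimator.*

Remark 1: Take $L(x)=|x|$, symmetric $\varphi$ and $\gamma_-(-u)=\gamma_+(u)$, and let $a=\varphi(0)/\{m_++\varphi(0)\}$. Then (2.4) becomes
$$w_++(2a-1)w_-\le a,\qquad w_-+(2a-1)w_+\le a,$$
and part (ii) is Theorem 2.1 of ZZW. Positivity of $\varphi$ is implicit in their proof, which divides by it.

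Remark 2: If both inequalities in (2.4) are strict, then $\tau_-<0<\tau_+$. Indeed, the one-sided derivatives at $d=0$ of the integral in (2.2) are continuous in $y$, and they have strictly opposite signs at $y=0$.

The location structure can also be removed. Let $f(y,u)$ be the likelihood of $u\in\mathbb R$ at an observation $y\in\mathcal Y\subset\mathbb R$. Define $\hat\mu$ by (2.2) with $f(y,u)$ in place of $\varphi(y-u)$. Let $z(y)$ be the same rule with Lebesgue measure in place of $\pi$; it plays the role of the unshrunk estimate.

**Theorem 2.2.** *Let $L$ be regular. Suppose that each $f(y,\cdot)$ is positive, continuous and decays at least exponentially in both directions, and that $f(y_2,u)/f(y_1,u)$ is nondecreasing in $u$ whenever $y_1<y_2$. For every prior (2.1):*

*(i) $\hat\mu$ is nondecreasing, and there is $c\in[-\infty,\infty]$ such that $\hat\mu(y)$ lies between $c$ and $z(y)$ for all $y$;*

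*(ii) if $z(y_0)=0$, one can take $c=0$ if and only if the weights lie in $\mathcal S$, computed with $f(y_0,u)$ in place of $\varphi(-u)$.*

We return to model (1.1) and show that the assumptions of Theorem 2.1 are needed. Write

$$T(x)=\int_x^\infty\psi(t)\varphi(t)\,dt. \tag{2.5}$$

**Theorem 2.3.** *(i) For any loss $L$ and any positive continuous density $\varphi$, the following are equivalent.*

*(a) $\hat\mu$ is a generalized shrinkage estimator whenever the two slabs are uniform and $(w_-,w_+)\in\mathcal S$.*

*(b) $\varphi$ is log-concave and centered, and*
$$T(0)\,T(x+y)\le T(x)\,T(y)\quad\text{whenever } xy>0. \tag{2.6}$$

*When they hold, the conclusion of Theorem 2.1(ii) holds for every prior (2.1).*

*(ii) Suppose that $\hat\mu$ shrinks toward some point for every prior (2.1) and every centered, possibly asymmetric, Laplace noise density. Then $L$ is regular.*

*(iii) Let $\pi$ be any probability distribution. Suppose that, for each $\sigma$ in a sequence tending to zero, a posterior median under $N(0,\sigma^2)$ noise shrinks toward some point. Then $\pi$ is unimodal.*

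Remark 3: For a regular loss, Theorems 2.1 and 2.3 together show that (a) holds exactly when $\varphi$ is log-concave and centered. ZZW weakened the $PF_3$ condition of Johnstone and Silverman (2004) to log-concavity. For the priors (2.1), no further weakening is possible among positive continuous densities.

Remark 4: Condition (2.6) is the "new better than used" property of reliability theory (Barlow and Proschan, 1975), applied to each half of $|\psi|\varphi$. Convexity of the loss does not imply it. Take standard normal noise $\phi$ and $L(x)=|x|+M(|x|-1)_+$. Differentiating (2.6) at $x=0+$ would give $\phi(1/2)/\phi(0)\ge T(1/2)/T(0)$. This fails for large $M$, since the right side tends to one.

Our last theorem concerns the amount of shrinkage. We state it for $y\ge0$; reflection gives the statement for $y\le0$. Put

$$\rho=\lim_{x\to\infty}\frac{-\log\varphi(x)}{x}\in(0,\infty],\qquad t_+=\inf\{y\ge0:P(\mu>0\mid y)>1/2\}.$$

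For the posterior median with weights in $\mathcal S$, $t_+$ is the upper threshold $\tau_+$. The tail condition is that, for some $B<\infty$ and $0\le\Lambda<\rho$,

$$0<\gamma_+(u)\le Be^{\Lambda(v-u)}\gamma_+(v)\qquad\text{for all }1\le u\le v. \tag{2.7}$$

**Theorem 2.4.** *Let $L$ be any loss, and let $\varphi$ be positive and log-concave.*

*(i) Under (2.7) there is a constant $C=C(L,\varphi,\gamma_+)$ such that, for every $\gamma_-$ and all weights with $w_+>0$, $t_+$ is finite and*
$$-C\le y-\hat\mu(y)\le t_++C\qquad\text{for all }y\ge0.$$

*(ii) Suppose also that $\gamma_+$ is bounded and $L(x)=|x|$. There is $C'=C'(\varphi,\gamma_+)$ such that, whenever $t_+\ge C'$,*
$$\hat\mu(y)\ge y-t_+\qquad\text{for all }y\ge t_+ .$$

*(iii) If (2.7) fails, then $\sup_{y\ge0}\{y-\hat\mu(y)\}=\infty$ for every choice of weights.*

Remark 5: The assumptions of Theorem 2.2 of ZZW imply (2.7), so part (i) contains that theorem. Part (ii) removes its additive constant for sparse priors. Suppose the noise has median zero, and both slabs are bounded and satisfy their tail conditions. If $w_-$ and $w_+$ are positive and small enough, the weights lie in $\mathcal S$ and both thresholds are large. The posterior median then lies between the generalized soft and hard thresholding rules with the same thresholds.

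Remark 6: Condition (2.7) is a Potter-type bound (Bingham et al., 1987). For a single fixed prior, the behavior of $y-E(\mu\mid y)$ at infinity has a long literature, including Pericchi and Sansó (1995) and Kumar and Magnus (2013). The point of parts (i) and (ii) is their uniformity in the weights.

## 3 Illustrations of the Theory

### 3.1 A Construction with Two Laplace Priors

Let $\varphi=\phi$ and $\gamma_\pm(u)=\alpha_\pm e^{-\alpha_\pm|u|}$ on the respective half-lines. Under absolute error, $m_\pm=\phi(0)h(\alpha_\pm)$, where

$$h(\alpha)=\alpha\{1-\Phi(\alpha)\}/\phi(\alpha)\in(0,1).$$

By Theorem 2.1, the posterior median is a generalized shrinkage and thresholding estimator if and only if

$$|w_+h(\alpha_+)-w_-h(\alpha_-)|\le1-w_--w_+ . \tag{3.1}$$

This is the joint restriction on rates and weights asked for in Section 5 of ZZW. It holds for all rates if $\max(w_-,w_+)\le w_0$. Since $\rho=\infty$, Theorem 2.4 gives bounded shrinkage for every pair of rates.

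### 3.2 The Posterior Mean

Under squared error $k_\pm=0$, so $\mathcal S$ is the segment $w_+m_+=w_-m_-$. In the setting of ZZW, the posterior mean is therefore a generalized shrinkage estimator exactly when $w_-=w_+$. For other weights it shrinks toward a nonzero point.

Under their tail assumptions, Theorem 2.4(i) gives the posterior mean the bounded shrinkage property for all positive weights. This proves the conjecture in their Section 5. Johnstone and Silverman (2004) treated the case of normal noise and a symmetric prior.

### 3.3 Unknown Variances

Suppose each coordinate is summarized by a $t$ statistic $y=(\mu+Z)/V$. Here $\mu$ is the standardized effect, and $Z\sim N(0,1)$ is independent of $\nu V^2\sim\chi^2_\nu$. The likelihood is

$$f(y,u)=E\{V\phi(yV-u)\}.$$

It is positive, continuous and $O(e^{-|u|})$ for each $y$. The noncentral $t$ family has monotone likelihood ratio (Lehmann and Romano, 2005), so Theorem 2.2 applies.

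Since $f(0,u)$ is proportional to $\phi(u)$, absolute error gives $z(0)=0$, and $\mathcal S$ is the same set as for normal noise. Thus, for every $\nu$, the posterior median lies between zero and $z(y)$ for all $y$ exactly under the known-variance constraint. For Laplace slabs this constraint is (3.1).

## 4 Proofs of the Theorems

We use three classical facts, all found in Dharmadhikari and Joag-Dev (1988).

- *Khinchine's representation.* A distribution unimodal about zero is a mixture $\int U_b\,Q(db)$, where $U_b$ is uniform between $0$ and $b$, and $U_0=\delta_0$.
- *Ibragimov's theorem.* A nondegenerate distribution has a unimodal convolution with every unimodal distribution if and only if it has a log-concave density.
- Weak limits of unimodal distributions are unimodal.

*Reflection* means replacing $L$, $\varphi$ and $\pi$ by their mirror images. It replaces $\hat\mu(y)$ by $-\hat\mu(-y)$.

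### 4.1 Proof of Theorems 2.1 and 2.2

We first compare the Bayes actions under two likelihoods, and then deduce both theorems. Call $f$ a *likelihood* if it is positive, continuous and decays at least exponentially in both directions. Let $\hat\mu$ minimize $\int L(d-u)f(u)\pi(du)$, and put

$$G(d)=\int\psi(d-u)f(u)\,\pi(du),\qquad G^-(d)=\int\psi^-(d-u)f(u)\,\pi(du).$$

Subscripts indicate which likelihood is used. Part (ii) of the first lemma is the standard monotonicity of Bayes rules (Karlin and Rubin, 1956).

**Lemma 4.1.** *Let $L$ be any loss, and let $\pi$ be a prior (2.1) or Lebesgue measure.*

*(i) The minimizer $\hat\mu$ exists, is unique and lies in the support of $\pi$. Moreover,*
$$\hat\mu\le d\iff G(d)\ge0,\qquad \hat\mu\ge d\iff G^-(d)\le0. \tag{4.1}$$

*(ii) If $f_2/f_1$ is nondecreasing, then $\hat\mu_1\le\hat\mu_2$.*

*The decay of $f$ is not needed when $\pi$ has compact support.*

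*Proof.* (i) The objective is finite, convex and tends to infinity as $|d|\to\infty$. Its one-sided derivatives are $G$ and $G^-$. The support of $\pi$ is an interval, and moving $d$ toward this interval lowers the objective, so all minimizers lie in it.

If $d_1<d_2$ were both minimizers, then $G(d_1)=G^-(d_2)=0$. But $\psi^-(d_2-u)\ge\psi(d_1-u)$ for all $u$, with strict inequality on $(d_1,d_2)$, which has positive mass. This contradiction proves uniqueness, and (4.1) follows by convexity.

(ii) Let $r=f_2/f_1$. Then $\psi(d-u)\{r(u)-r(d)\}\le0$ for all $u$, so $G_2(d)\le r(d)G_1(d)$. Take $d=\hat\mu_2$ and use (4.1). □

Let $z_j$ be the action for the likelihood $f_j$ and Lebesgue measure. Then $\int\psi(z_j-u)f_j(u)du=0$, and we may define

$$T_j(b)=\int_{-\infty}^b\psi(z_j-u)f_j(u)\,du=-\int_b^\infty\psi(z_j-u)f_j(u)\,du. \tag{4.2}$$

This function is positive. It increases strictly on $(-\infty,z_j]$ and decreases strictly on $[z_j,\infty)$.

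**Lemma 4.2.** *If $L$ is regular and $f_2/f_1$ is nondecreasing, then $T_2/T_1$ is nondecreasing on $\mathbb R$ and strictly increasing on $[z_1,z_2]$.*

*Proof.* By Lemma 4.1, $s=z_2-z_1\ge0$. By regularity, $\psi(x+s)/\psi(x)$ is positive and nonincreasing on each of $(0,\infty)$ and $(-\infty,-s)$. Hence

$$q(u)=\frac{\psi(z_2-u)f_2(u)}{\psi(z_1-u)f_1(u)}$$

is positive and nondecreasing on each of $(-\infty,z_1)$ and $(z_2,\infty)$.

Consider averages with the weight $|\psi(z_1-u)|f_1(u)$. For $b\le z_1$, the first form in (4.2) shows that $T_2(b)/T_1(b)$ is the average of $q$ over $(-\infty,b)$. For $b\ge z_2$, the second form shows that it is the average of $q$ over $(b,\infty)$. Both averages are nondecreasing in $b$. On $[z_1,z_2]$, $T_2$ increases strictly while $T_1$ decreases. □

The next step adapts the usual total positivity proof that log-concave densities preserve unimodality. Put

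$$\Delta(b)=\frac{T_2(b)}{T_2(0)}-\frac{T_1(b)}{T_1(0)}.$$

**Proposition 4.3.** *Let $L$ be any loss, and suppose that $b\Delta(b)\ge0$ for all $b$. Then, for every prior (2.1),*
$$\hat\mu_1\le z_1\ \Rightarrow\ \hat\mu_2\le z_2,\qquad\qquad \hat\mu_2\ge z_2\ \Rightarrow\ \hat\mu_1\ge z_1 .$$

*Proof.* Write $\pi=\int U_b\,Q(db)$. For $b\ne0$,

$$\int\psi(z_j-u)f_j(u)\,U_b(du)=\frac{T_j(b)-T_j(0)}{b}.$$

For $b=0$ the left side equals $\psi(z_j)f_j(0)$. This is the limit of the right side as $b\uparrow0$, because $\psi$ is right-continuous. Therefore

$$\frac{G_2(z_2)}{T_2(0)}-\frac{G_1(z_1)}{T_1(0)}
=w_0\lim_{b\uparrow0}\frac{\Delta(b)}b+\int_{b\ne0}\frac{\Delta(b)}b\,Q(db)\ge0. \tag{4.3}$$

The same identity holds for $G^-$, with the limit taken as $b\downarrow0$. Both implications now follow from (4.1). □

*Proof of Theorem 2.2.* Monotonicity is Lemma 4.1(ii). By Lemma 4.2, Proposition 4.3 applies to $f_j=f(y_j,\cdot)$ for all $y_1<y_2$. So every point of $A=\{y:\hat\mu(y)>z(y)\}$ lies to the left of every point where $\hat\mu<z$.

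Let $c=\sup_{y\in A}\hat\mu(y)$, with $c=-\infty$ if $A$ is empty. On $A$ we have $z<\hat\mu\le c$. Where $\hat\mu<z$, monotonicity gives $c\le\hat\mu<z$. This proves (i).

If $\hat\mu(y_0)=z(y_0)$, monotonicity and Proposition 4.3 give

$$\hat\mu(y_0)\le\hat\mu(y)\le z(y)\ \text{ for }y\ge y_0,\qquad z(y)\le\hat\mu(y)\le\hat\mu(y_0)\ \text{ for }y\le y_0. \tag{4.4}$$

Hence, when $z(y_0)=0$, one can take $c=0$ if and only if $\hat\mu(y_0)=0$. By (4.1), this means $G^-(0)\le0\le G(0)$ for the likelihood $f(y_0,\cdot)$. Here

$$G(0)=k_+w_0f(y_0,0)+w_-m_--w_+m_+,$$
$$G^-(0)=-k_-w_0f(y_0,0)+w_-m_--w_+m_+ ,$$

so the two inequalities are those of (2.4). □

*Proof of Theorem 2.1.* A positive log-concave density is continuous and has exponentially decaying tails, and $f(y,u)=\varphi(y-u)$ has monotone likelihood ratio. Centering gives $z(y)=y$. The objective in (2.2) is continuous in $y$ and convex in $d$, with a unique minimizer, so $\hat\mu$ is continuous.

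Part (ii) now follows from Theorem 2.2(ii), since the zero set of a continuous nondecreasing function vanishing at zero is a closed interval containing zero.

For part (i), put

$$D(y)=\int\psi(y-u)\varphi(y-u)\,\pi(du), \tag{4.5}$$

and define $D^-$ in the same way with $\psi^-$. A regular $\psi$ is continuous off zero, so $D(y)=D^-(y)$ for $y\ne0$. By Fubini's theorem, $\int D=\int\psi\varphi=0$. Thus, by (4.1), $\hat\mu(y)-y$ is neither everywhere positive nor everywhere negative. A fixed point exists by continuity, and (4.4) shows that $\hat\mu$ shrinks toward every fixed point.

Suppose there are two fixed points. By (4.4), all points between them are fixed. After a reflection if necessary, there are fixed points $0<y_1<y_2$, and $D(y_1)=D(y_2)=0$.

Take $f_j=\varphi(y_j-\cdot)$. The left side of (4.3) vanishes, while Lemma 4.2 gives $\Delta(b)>0$ for $b>y_1$. Hence $Q$, and therefore $\pi$, puts no mass on $(y_1,\infty)$. Lemma 4.1(i) then gives $\hat\mu(y_2)\le y_1$, a contradiction. □

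### 4.2 Proof of Theorem 2.3

*Part (i): (b) implies the conclusion of Theorem 2.1(ii), and hence (a).* Regularity was not used above to show that $\hat\mu$ is monotone and continuous, or that $\hat\mu(0)=0$ is equivalent to (2.4). By reflection, it remains to show that $\hat\mu(0)=0$ implies $\hat\mu(y)\le y$ for $y>0$.

Take $f_1(u)=\varphi(-u)$ and $f_2(u)=\varphi(y-u)$. Then

$$\Delta(b)=\frac{T(y-b)}{T(y)}-\frac{T(-b)}{T(0)}.$$

The function $T$ is positive, increasing on $(-\infty,0]$ and decreasing on $[0,\infty)$. There are three cases.

- For $b<0$, condition (2.6) gives $\Delta(b)\le0$.
- For $0<b\le y$, the first ratio is at least one and the second is at most one.
- For $b>y$, we have $T(y-b)\ge T(-b)$ and $T(y)\le T(0)$.

So $b\Delta(b)\ge0$ for all $b$, and Proposition 4.3 gives $\hat\mu(y)\le y$.

*Part (i): (a) implies (b).* For $b,x>0$ define

$$r_b(y)=\int_0^b|\psi(-u)|\frac{\varphi(y-u)}{\varphi(y)}du,\qquad s_x(y)=\int_{-x}^0|\psi(-u)|\frac{\varphi(y-u)}{\varphi(y)}du .$$

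Let $\pi_{x,b}$ have density proportional to $1_{(0,b)}/r_b(0)+1_{(-x,0)}/s_x(0)$. For every $w\in[0,1]$, the prior $(1-w)\delta_0+w\pi_{x,b}$ has uniform slabs and satisfies $w_+m_+=w_-m_-$. So (a) applies to it.

*Step 1: $r_b$ is nondecreasing.* The function

$$V_d(y)=-\int\psi(d-u)\frac{\varphi(y-u)}{\varphi(y)}\,\pi_{x,b}(du)$$

is continuous in $d$, and $V_0$ is a positive multiple of $r_b/r_b(0)-s_x/s_x(0)$.

Suppose that $V_0(y_1)>V_0(y_2)$ for some $y_1<y_2$. Choose $v\ne0$ strictly between these values. Choose $d\neq0$ with the sign of $v$, so small that $V_d(y_2)<v<V_d(y_1)$. Finally choose $w\in(0,1)$ with $(1-w)\psi(d)=wv$. At the observation $y$ we then have

$$G(d)=w\varphi(y)\{v-V_d(y)\}.$$

By (4.1), $\hat\mu(y_1)>d\ge\hat\mu(y_2)$, contrary to (a). So $V_0$ is nondecreasing. As $x\downarrow0$, continuity of $\varphi$ gives $s_x(y)/s_x(0)\to1$. Hence $r_b$ is nondecreasing for every $b$.

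*Step 2: $\varphi$ is log-concave.* Otherwise there are $\lambda$ and $x_1<x_2$ such that $\ell(t)=-\log\varphi(t)-\lambda t$ satisfies

$$\ell(x_1)=\ell(x_2)<\max_{[x_1,x_2]}\ell .$$

Let $y_1$ attain this maximum, and let $y_2>y_1$ be the smallest minimizer of $\ell$ on $[y_1,x_2]$. Put $b=\min(y_1-x_1,\,y_2-y_1)>0$. For $0<u<b$,

$$\ell(y_1)-\ell(y_1-u)\ge0>\ell(y_2)-\ell(y_2-u).$$

Since $\varphi(y-u)/\varphi(y)=\exp\{\lambda u+\ell(y)-\ell(y-u)\}$, this gives $r_b(y_1)>r_b(y_2)$, contradicting Step 1.

*Step 3: centering and (2.6).* By Step 2, $\beta=\int\psi\varphi=T(-\infty)$ is finite, and $\beta<T(0)$. For the prior $\pi_{x,b}$ and $y>0$, (4.1) turns $\hat\mu(y)\le y$ into

$$\frac{T(y-b)-T(y)}{T(0)-T(-b)}+\frac{T(y)-T(y+x)}{T(0)-T(x)}\ge0 .$$

Letting $b\to\infty$, we obtain

$$\frac{\beta-T(y)}{T(0)-\beta}+\frac{T(y)-T(y+x)}{T(0)-T(x)}\ge0. \tag{4.6}$$

Letting $y\to\infty$ gives $\beta\ge0$, and reflection gives $\beta\le0$. With $\beta=0$, inequality (4.6) rearranges to (2.6) for $x,y>0$. Reflection gives the case $x,y<0$.

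*Parts (ii) and (iii).* Let $\varphi$ be positive, log-concave and centered. Then $T$ is a multiple of a positive continuous probability density. For any prior $\pi$, Fubini's theorem gives

$$(T*\pi)(y)=\int_y^\infty D(t)\,dt,$$

with $D$ as in (4.5), and it also gives $D=D^-$ almost everywhere. If some Bayes rule shrinks toward $c$, convexity of the objective gives $D\ge0$ on $(c,\infty)$ and $D^-\le0$ on $(-\infty,c)$. Hence $T*\pi$ is unimodal.

For (ii), fix $\lambda>0$. Let $\varphi(t)$ be proportional to $e^{-\lambda t}$ for $t\ge0$ and to $e^{\lambda't}$ for $t<0$, with the same constant. Some $\lambda'>0$ makes $\varphi$ centered, because $\int_0^\infty|\psi(-t)|e^{-\lambda't}dt$ decreases continuously from $\infty$ to $0$.

Every unimodal distribution is a translate of a prior (2.1), so Ibragimov's theorem shows that $T$ is log-concave. Therefore

$$\frac{\lambda e^{\lambda x}T(x)}{\varphi(0)}=\int_0^\infty\psi(x+t)\,\lambda e^{-\lambda t}\,dt$$

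is log-concave on $x>0$. As $\lambda\to\infty$ it converges pointwise to $\psi(x)$, so $\psi$ is log-concave on $(0,\infty)$. Reflection handles the other half-line.

For (iii), $T(x)=1-\Phi(|x|/\sigma)$. After normalization, $T*\pi$ converges weakly to $\pi$ as $\sigma\to0$. So $\pi$ is unimodal. □

### 4.3 Proof of Theorem 2.4

As in Johnstone and Silverman (2004) and ZZW, we control separately the posterior within the positive slab and the posterior odds of that slab. Let $P_y^+$ and $E_y^+$ refer to the posterior given $\mu>0$, and put $\varepsilon=y-\mu$. With $g_\pm=\varphi*\gamma_\pm$, the odds are

$$\Omega(y)=\frac{P(\mu>0\mid y)}{P(\mu\le0\mid y)}=\frac{w_+R(y)}{w_0+w_-g_-(y)/\varphi(y)},\qquad R=\frac{g_+}{\varphi},$$

with $\Omega=\infty$ if $w_+=1$. By log-concavity, $R$ is nondecreasing and the last denominator is nonincreasing. Both are continuous.

**Lemma 4.4.** *Under (2.7) there are $K,\kappa,\eta>0$ and $y_0\ge1$, depending only on $\varphi$ and $\gamma_+$, such that:*

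*(i) for $y\ge1$ and $t\ge0$, $P_y^+(|\varepsilon|>t)\le Ke^{-\kappa t}$; if $\gamma_+$ is bounded, the density of $\varepsilon$ under $P_y^+$ is also at most $Ke^{-\kappa|x|}$ at each $x$;*

*(ii) $\Omega(y+s)\ge e^{\eta s}\Omega(y)$ for $y\ge y_0$ and $s\ge0$.*

*Proof.* (i) Since $\Lambda<\rho$, we have $\varphi(x)\max(1,e^{\Lambda x})\le K_1e^{-\kappa|x|}$ for some $K_1,\kappa>0$. The density of $\varepsilon$ under $P_y^+$ is proportional to

$$q_y(x)=\varphi(x)\gamma_+(y-x)/\gamma_+(y),\qquad x<y.$$

For $y\ge1$, monotonicity of $\gamma_+$ and (2.7) give

$$\begin{aligned}
q_y(x)&\le BK_1e^{-\kappa|x|}&&(x\le y-1),\\
q_y(x)&\le BK_1e^{-\kappa x}\gamma_+(y-x)/\gamma_+(1)&&(y-1<x<y),\\
q_y(x)&\ge B^{-1}e^{\Lambda x}\varphi(x)&&(x\le0).
\end{aligned}\tag{4.7}$$

The second line shows that $\int_{y-1}^yq_y=O(e^{-\kappa y})$. Thus $\int q_y$ is bounded above and away from zero, uniformly in $y\ge1$. Both claims now follow from (4.7).

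(ii) Fix $\lambda\in(0,\rho)$. Choose $y_0\ge1$ such that $\varphi(y+s)\le e^{-\lambda s}\varphi(y)$ for $y\ge y_0$ and $s\ge0$. Choose $x_0\le0$ such that $\varphi$ is nondecreasing on $(-\infty,x_0+1]$. By (4.7), there is $p_0>0$ with $P_y^+(\varepsilon\le x_0)\ge p_0$ for all $y\ge1$.

For $y\ge y_0$ and $0\le s\le1$,

$$\frac{R(y+s)}{R(y)}=E_y^+\left[\frac{\varphi(\varepsilon+s)}{\varphi(\varepsilon)}\cdot\frac{\varphi(y)}{\varphi(y+s)}\right].$$

The integrand is at least one, by log-concavity and $\varepsilon<y$. It is at least $e^{\lambda s}$ when $\varepsilon\le x_0$. So the ratio is at least $1-p_0+p_0e^{\lambda s}\ge e^{p_0\lambda s}$. Iterating gives (ii) with $\eta=p_0\lambda$. □

Let $\xi_+$ and $\xi_-$ be positive random variables with densities proportional to $\varphi(v)$ and $\varphi(-v)$ on $v>0$.

**Lemma 4.5.** *Let $y\ge0$. Given $y$ and $\mu\le0$, the variable $-\mu$ is stochastically smaller than $\xi_+$. Moreover, $-C_0\le\hat\mu(y)\le y+C_0$ for a constant $C_0=C_0(L,\varphi)$.*

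*Proof.* Given $\mu<0$, the density of $-\mu$ is proportional to $\varphi(y+v)\gamma_-(-v)$. Its ratio to $\varphi(v)$ is nonincreasing, which gives the stochastic ordering. Adding the atom at zero preserves it.

Given $\mu>y$, the density of $\mu-y$ is proportional to $\varphi(-v)\gamma_+(y+v)$, so $\mu-y$ is stochastically smaller than $\xi_-$. The whole posterior thus lies stochastically between $-\xi_+$ and $y+\xi_-$. By monotone convergence, some $C_0$ satisfies

$$E\psi(\xi_+-C_0)<0<E\psi(C_0-\xi_-).$$

Now apply (4.1). □

*Proof of Theorem 2.4.* (i) Lemma 4.4(ii) gives $t_+<\infty$. Put $t^*=\max(t_+,y_0)$, so that $\Omega(t^*)\ge1$. For $M>0$, $d\ge0$ and $y=t^*+M+d$, the two lemmas give

$$\frac{E\{\psi(d-\mu)\mid y\}}{P(\mu>0\mid y)}\le E_y^+\psi(\varepsilon-M)+e^{-\eta(M+d)}E\psi(d+\xi_+).$$

Let $\zeta\ge0$ have survival function $\min(1,Ke^{-\kappa t})$. The first term on the right is at most $E\psi(\zeta-M)$, which decreases to $\psi(-\infty)<0$ as $M\to\infty$. The second term is $O(e^{-\eta M})$ uniformly in $d$, because $\psi$ grows at most polynomially.

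So some $M=M(L,\varphi,\gamma_+)$ makes the right side negative for all $d\ge0$. By (4.1), $\hat\mu(y)>y-t^*-M$ whenever $y\ge t^*+M$. Lemma 4.5 covers $0\le y<t^*+M$ and gives $y-\hat\mu(y)\ge-C_0$. The result follows with $C=y_0+M+C_0$.

(ii) Decreasing $\kappa$ if necessary, assume $\kappa\le\eta$. Choose $C'\ge y_0$ with $(K/\kappa)e^{-\kappa C'}\le1/2$. Let $t_+\ge C'$ and $y=t_++s$ with $s\ge0$. Lemma 4.4 gives

$$P(\mu>0\mid y)\ge\frac1{1+e^{-\eta s}},\qquad
P_y^+(\mu\le s)\le\int_{t_+}^{t_++s}Ke^{-\kappa x}dx\le\frac{1-e^{-\eta s}}2 .$$

Therefore $P(\mu>s\mid y)\ge1/2$, and (4.1) gives $\hat\mu(y)\ge s$.

(iii) Suppose that, for some weights and some $C>0$, we have $y-\hat\mu(y)<C$ for all $y\ge0$. We derive (2.7). By Lemma 4.1(i), $w_+>0$ and $\gamma_+$ is positive on $(0,\infty)$.

For $x>0$ we have $\hat\mu(x+C)>x$. Apply (4.1) and discard the nonnegative contribution of $\mu\le0$. This gives

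$$\int_0^x\psi(t)\varphi(t+C)\gamma_+(x-t)\,dt\le\gamma_+(x)\int_{-\infty}^0|\psi(t)|\varphi(t+C)\,dt. \tag{4.8}$$

Keeping only $1<t<2$ on the left, we find $B_1\ge1$ such that

$$\gamma_+(x-1)\le B_1\gamma_+(x)\qquad\text{for }x\ge2. \tag{4.9}$$

If $\rho=\infty$, iteration gives (2.7) with $B=B_1$ and $\Lambda=\log B_1$.

If $\rho<\infty$, log-concavity gives $\varphi(t+C)\ge\varphi(C)e^{-\rho t}$ for $t\ge0$. Put

$$H(x)=\int_0^xe^{\rho u}\gamma_+(u)\,du=e^{\rho x}\int_0^xe^{-\rho t}\gamma_+(x-t)\,dt.$$

Bound the part $t\ge1$ of the last integral by (4.8), and the part $t<1$ by (4.9). We obtain $\theta\in(0,\rho)$ with $\theta H(x)\le e^{\rho x}\gamma_+(x)$ for $x\ge2$. Thus $H'\ge\theta H$ almost everywhere on $[2,\infty)$. For $2\le u\le v$,

$$e^{\rho v}\gamma_+(v)\ge\theta H(v)\ge\theta e^{\theta(v-u)}H(u)\ge\theta e^{\theta(v-u)}e^{\rho(u-1)}\gamma_+(u).$$

This is (2.7) for $u\ge2$, with $\Lambda=\rho-\theta$. For $1\le u<2$, apply it to the pair $(u+1,v+1)$ and use (4.9) and monotonicity. □

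## 5 Discussion

With positive, centered, log-concave noise and a regular loss, the Bayes rule of any unimodal prior shrinks toward a single point. The constraint found by ZZW is the requirement that this point be the origin, and it can be checked at the one observation $y=0$.

Condition (2.4) consists of two inequalities that are linear in the prior. It can therefore be added to the fitting of unimodal priors by mixtures of half-uniform densities (Stephens, 2017) without losing convexity of the optimization problem. Since Theorem 2.1 holds for every prior (2.1), it holds for the fitted rule as well.

The results describe the shape of the Bayes rule and do not give risk bounds for estimated hyperparameters. The constants in Theorem 2.4 are uniform in the weights but depend on the slab, which matters if the slab is also estimated. Nonconvex losses, such as $|x|^q$ with $q<1$, and dependent errors are not covered.
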